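# The Exact Limit of Surplus Extraction in Monopoly Insurance Markets with Rank-Dependent Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andraos, Ghossoub, Li, and Shi (2026) consider a risk-neutral monopoly insurer who prices by distortion and faces a policyholder with probability weighting and linear utility. They show that the insurer earns the first-best profit and that equilibria are Pareto optimal. We determine how far these conclusions extend to concave utility, for bounded, continuously distributed losses and no-sabotage indemnities. Suppose that the Arrow–Pratt index is positive and varies by a factor of at most $K$ over attainable wealth. If marginal utility is convex, the insurer earns at least the fraction $1/(e+\ln K)$ of the first-best profit. This constant is exact for every $K$ and every continuous weighting function that is positive on $(0,1]$. We also find the exact constant when marginal utility need not be convex. Under exponential utility, every equilibrium realizes at least $1-1/e$ of the first-best surplus, and this is sharp. Finally, the logarithmic loss already occurs under constant relative risk aversion greater than one.

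## 1. Introduction

A monopolist who posts linear prices usually leaves some surplus to the buyer and forgoes some gains from trade. Insurance markets built on distortion risk measures are an exception. There, an insurer who only announces a premium principle can do as well as one who dictates the contract. This paper measures how much of that power remains when the policyholder's utility of wealth is curved.

The game in which an insurer chooses prices and a policyholder then chooses coverage was studied by Chan and Gerber (1985) under expected utility. Cheung, Yam, and Zhang (2019) solve it for concave distortions and for Value-at-Risk. Boonen and Ghossoub (2023) and Ghossoub and Zhu (2024) obtain efficient equilibria that leave nothing to policyholders. Our starting point is Andraos et al. (2026), who reach these two conclusions with no curvature restriction on the weighting function. Their policyholder has linear utility, although weighting functions such as that of Tversky and Kahneman (1992) are estimated together with a nonlinear one. For concave expected utility and a two-point loss, Boonen and Jiang (2024) find that the equilibrium is Pareto dominated. We know of no earlier sharp worst-case bound for general losses and concave utility.

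We keep the market of Andraos et al. (2026) and give the policyholder the rank-dependent utility of Quiggin (1982). Let $K$ bound the ratio of the largest to the smallest Arrow–Pratt index on the range of attainable wealth, and fix a continuous weighting function that is positive on $(0,1]$. Over losses and prudent utilities, the worst-case ratio of first-best profit to equilibrium profit is exactly

$$e+\ln K.$$

Without prudence it is an explicit number $\Lambda_K$, at most one unit larger (Theorems 3.4 and 3.5). Thus no such weighting function restores full extraction, and no positive share is guaranteed uniformly in $K$.

We then turn to efficiency. There are markets in which the insurer's equilibrium profit could be multiplied by almost $2+\ln K$ at no cost to the policyholder (Theorem 4.1). Under exponential utility, the deadweight loss is at most $1/e$ of the first-best surplus (Theorem 4.2). The shares of profit, policyholder gain, and deadweight loss are $(1,0,0)$ under linear utility. Under exponential utility they can approach $(1/e,\,1-2/e,\,1/e)$, however small the coefficient of risk aversion.

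These constants have antecedents in markets for one good with quasilinear preferences. Anderson and Renault (2003) bound surplus shares by the curvature of demand. The profit share $1/e$ is known for log-concave demand (Dhangwatnotai, Roughgarden, and Yan, 2015; Condorelli, 2022). Unit-elastic demand produces logarithmic gaps in Kremer and Snyder (2018) and in Caragiannis, Jiang, and Kerentzis (2020), and our first example adapts that device. An insurer, however, sells a continuum of layers, linked by the no-sabotage condition and by the wealth effect of the premium. These links matter. At relative risk aversion two, the profit ratio is at most $4$ for a loss of a single size, yet it is unbounded over general losses (Section 5.2).

Our proof deforms a first-best contract into a family of contracts that all have the same expected profit. A single pointwise inequality then shows that one of them can be sold through a pricing distortion. Averaging over a family with weight $dk/k$ is familiar from auction theory (e.g., Syrgkanis and Tardos, 2013). Holding profit constant along the family is what lets us handle wealth effects without losing anything in the constant.

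Section 2 sets up the market. Sections 3 and 4 treat profit and efficiency, Section 5 gives the extremal examples, and Section 6 concludes. The Appendix contains the proofs.

## 2. Problem Formulation

The loss $X$ takes values in $[0,M]$. It has law $P$ and survival function $S(x)=P((x,M])$. We call $P$ *regular* if $S$ is continuous and strictly decreasing on $[0,M]$, with $S(0)=1$. Laws are regular unless we say otherwise.

A *distortion function* is a continuous non-decreasing map $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. Let $P_g$ be the law on $[0,M]$ with survival function $g\circ S$. For non-decreasing Lipschitz $f$, the Choquet integral of $f(X)$ is

$$\int f(X)\,dg\circ\mathbb P=f(0)+\int_0^M f'(x)\,g(S(x))\,dx=\int f\,dP_g.\tag{1}$$

### 2.1. Preferences

The policyholder has initial wealth $w$, a distortion function $T$, and a utility function $u\in C^2[w-M,w]$ with $u'>0$. Terminal wealth $W$ is valued at $-\int(-u(W))\,dT\circ\mathbb P$. Linear $u$ gives the preferences of Andraos et al. (2026), and $T(t)=t$ gives expected utility. We write $Q:=P_T$, and we call $T$ *positive* if $T(t)>0$ for all $t>0$.

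### 2.2. Risk Aversion

Let $A_u:=-u''/u'$ be the Arrow–Pratt index.

**Definition 2.1.** For $K\ge1$, we write $u\in\mathcal U_K$ if there is $a>0$ with $a\le A_u\le Ka$ on $[w-M,w]$. We call $u$ *prudent* if $u'$ is convex.

If $A_u$ is non-increasing, then $u'$ is log-convex, so $u$ is prudent. The class $\mathcal U_1$ consists of the exponential utilities. When $w>M$, every utility with positive constant relative risk aversion is prudent and lies in $\mathcal U_K$ for $K=w/(w-M)$.

### 2.3. Market Mechanisms and Contracts

Indemnities satisfy the no-sabotage condition (Carlier and Dana, 2003). That is, they belong to the set $\mathcal I_L$ of non-decreasing $1$-Lipschitz functions on $[0,M]$ that vanish at $0$. A contract is a pair $(I,\pi)$ with $I\in\mathcal I_L$ and $0\le\pi\le I(M)$; one party would refuse any other premium. A market mechanism $(I,g)$ induces the contract with premium $\Pi_g(I):=\int I\,dP_g$.

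We identify a contract with its *net transfer* $N=I-\pi$. Net transfers form the set

$$\mathcal N:=\{N:[0,M]\to\mathbb R\ \mid\ N\text{ is non-decreasing and $1$-Lipschitz},\ N(0)\le0\le N(M)\},$$

which is compact in the uniform norm. For $N\in\mathcal N$, wealth $w-x+N(x)$ is non-increasing in $x$ and lies in $[w-M,w]$. By (1), the policyholder's value and the insurer's expected profit are

$$U(N):=\int u(w-x+N(x))\,Q(dx),\qquad V(N):=-\int N\,dP.$$

### 2.4. A Sequential-Move Game

**Definition 2.2.** An indemnity is a *best response* to $g$ if it maximizes $U(I-\Pi_g(I))$ over $I\in\mathcal I_L$. A *Stackelberg equilibrium* is a mechanism that maximizes $V(I-\Pi_g(I))$ among all $(I,g)$ in which $I$ is a best response to $g$.

Let $V^{SE}$ denote the equilibrium profit. For an equilibrium transfer $N^*$, we use two benchmarks:

$$V^{FB}:=\max\{V(N):N\in\mathcal N,\ U(N)\ge U(0)\},$$

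$$V^{PO}(N^*):=\max\{V(N):N\in\mathcal N,\ U(N)\ge U(N^*)\}.$$

The first is the first-best profit. The second is the largest profit that does not harm the policyholder relative to equilibrium, so it equals $V^{SE}$ if $N^*$ is Pareto optimal. Since $U(N^*)\ge U(0)$,

$$V^{SE}\le V^{PO}(N^*)\le V^{FB}.\tag{2}$$

For linear $u$, Proposition 4.2 of Andraos et al. (2026) makes both inequalities equalities.

## 3. The Insurer's Share in Stackelberg Equilibria

### 3.1. The Policyholder's Problem

As in Chan and Gerber (1985), we support a contract by prices proportional to marginal utility. Define

$$\Gamma(N):=\int u'(w-x+N(x))\,N(x)\,Q(dx).$$

**Lemma 3.1.** *Let $u$ be concave.*

1. *If $I$ is a best response to $g$, then $\Gamma(I-\Pi_g(I))\ge0$.*
2. *If $N\in\mathcal N$ and $\Gamma(N)=0$, then $N=I-\Pi_g(I)$ for some distortion $g$ and some best response $I$ to $g$.*

*Proof.* See Appendix A.1. ∎

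### 3.2. The Insurer's Problem

**Lemma 3.2.** *For concave $u$, the equilibrium transfers are exactly the maximizers in*

$$V^{SE}=\max\{V(N):N\in\mathcal N,\ \Gamma(N)\ge0\}.\tag{3}$$

*Proof.* The maximum exists by compactness. Suppose $\Gamma(N)>0$. Since $\Gamma(N-N(M))\le0$, some $c\in(0,N(M)]$ satisfies $\Gamma(N-c)=0$, and $N-c\in\mathcal N$ is more profitable than $N$. Every maximizer therefore has $\Gamma=0$, and Lemma 3.1 applies. ∎

Set

$$C_K:=e+\ln K,\qquad \Lambda_K:=1+\sup_{v>0}\frac1v\ln\Big(1+C_Kv-\frac{1-e^{-Kv}}K\Big).\tag{4}$$

Letting $v\downarrow0$ gives $\Lambda_K\ge C_K$, and $\ln(1+t)\le t$ gives $\Lambda_K\le C_K+1$. On $[1/K,1]$, define the measure

$$\nu:=(e-1)\,\delta_{1/K}+\frac{dk}{k}+\delta_1 .$$

Its mass is $C_K$, and its first moment is $L:=2+(e-2)/K$. Put $\theta(z):=\min\{z^+/L,1\}$. The next lemma is the main step.

**Lemma 3.3.** *Suppose $1\le A_u\le K$. Let $\lambda=\Lambda_K$; if $u$ is prudent, $\lambda=C_K$ is also allowed. Let $b_0,b_1\ge0$ satisfy $\lambda b_0+Lb_1\le1$, and set*

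$$\phi_k(z):=k\,\theta(z)-(b_0+b_1k)\,z^-,\qquad k\in[1/K,1].$$

*Then, whenever $y$ and $y+z$ lie in $[w-M,w]$,*

$$\int u'(y+\phi_k(z))\,\phi_k(z)\,\nu(dk)\ \ge\ u(y+z)-u(y).\tag{5}$$

*Proof.* See Appendix A.2. ∎

The right side of (5) is the integrand of the participation constraint. The left side is a weighted sum of integrands of the constraint in (3). The lemma thus converts an acceptable contract into one that distortion pricing can sell.

**Theorem 3.4.** *Let $u\in\mathcal U_K$. For every loss and every distortion $T$,*

$$V^{SE}\ge \frac{V^{FB}}{\Lambda_K}.$$

*If $u$ is also prudent, then*

$$V^{SE}\ge \frac{V^{FB}}{e+\ln K}.$$

*Proof.* See Appendix A.3. ∎

For example, suppose relative risk aversion is constant and at most half of wealth is at risk. Then the insurer earns more than $29\%$ of the first-best profit, whatever the risk aversion coefficient and the weighting function. Neither constant in the theorem can be improved.

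**Theorem 3.5.** *Fix $K\ge1$ and a positive distortion $T$. The supremum of $V^{FB}/V^{SE}$ over $M$, regular laws on $[0,M]$, and $u\in\mathcal U_K$, subject to $V^{FB}>0$, equals $\Lambda_K$. If $u$ is required to be prudent, or even to have non-increasing $A_u$, the supremum equals $e+\ln K$.*

*Proof.* See Appendix A.6. ∎

**Remark 3.6.** The argument of the logarithm in (4) is at most $1+(C_K-1)v+Kv^2/2$. Hence $\Lambda_K=C_K$ whenever $K\le(C_K-1)^2$, which covers $1\le K\le23$. On the other hand, taking $v=K^{-1/2}$ shows that $\Lambda_K-C_K\to1$ as $K\to\infty$. Prudence therefore matters only for large $K$.

## 4. Pareto Efficiency of Stackelberg Equilibria

A low profit share might simply mean that the policyholder keeps the difference. The next result shows that most of the difference can instead be lost.

**Theorem 4.1.** *If $u\in\mathcal U_K$ is prudent, every equilibrium satisfies $V^{PO}(N^*)\le(e+\ln K)V^{SE}$. Conversely, fix $K\ge1$, a positive distortion $T$, and $\varepsilon>0$. There are a regular loss and a prudent $u\in\mathcal U_K$ such that $V^{SE}>0$ and every equilibrium satisfies*

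$$V^{PO}(N^*)\ge(2+\ln K-\varepsilon)\,V^{SE}.$$

*Proof.* See Appendix A.6. ∎

Under exponential utility $u(y)=-e^{-ay}$, welfare can be measured in money. The policyholder's gain in certainty equivalent is

$$B(N):=\frac1a\ln\frac{\int e^{ax}\,Q(dx)}{\int e^{a(x-N(x))}\,Q(dx)}.$$

The transfer $N-B(N)$ lies in $\mathcal N$ and leaves the policyholder indifferent. It follows that $V^{FB}=\max_{\mathcal N}(V+B)$. The deadweight loss of an equilibrium is $\Delta:=V^{FB}-V^{SE}-B(N^*)$.

**Theorem 4.2.** *Let $u(y)=-e^{-ay}$ with $a>0$. For every loss, every distortion $T$, and every equilibrium,*

$$\Delta\le\frac{V^{FB}}e\le V^{SE}\qquad\text{and}\qquad B(N^*)\le(e-2)\,V^{SE}.$$

*For each fixed $a$ and each positive $T$, there is a sequence of regular losses along which*

$$\frac{(V^{SE},\,B(N^*),\,\Delta)}{V^{FB}}\longrightarrow\Big(\frac1e,\ 1-\frac2e,\ \frac1e\Big).$$

*Proof.* See Appendix A.7. ∎

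Equilibrium welfare is thus at least $1-1/e$ of its first-best level. Moreover, $V^{PO}(N^*)\le V^{SE}+\Delta\le2V^{SE}$, so the lower bound in Theorem 4.1 is exact at $K=1$.

## 5. Examples

### 5.1. A Rare and Severe Loss

Fix $K\ge1$ and $v,\delta>0$. Let

$$h(s):=\min\{K,\max\{1,(1+\delta)/s\}\},\qquad h(0):=K.$$

Let $j:[0,\infty)\to[1,K]$ be continuous and eventually equal to $1$. Choose $\ell$ such that $h=j=1$ on $[\ell,\infty)$. For $M>2\ell$, define $u\in\mathcal U_K$ by

$$A_u(w-M+s)=h(s)+j(M-s)-1,\qquad 0\le s\le M.$$

Thus $h$ describes risk aversion after a total loss, and $j$ describes it near initial wealth. Put

$$D(s):=e^{-\int_0^sh},\qquad H(s):=e^{\int_0^sj},\qquad r:=\frac1{eK},\qquad \kappa:=\frac{vH(v)}r,$$

and define $m_1,m_2$ by

$$\int_0^{m_1}H=\kappa\int_0^\infty D,\qquad \int_v^{m_2}H=\kappa\int_{1/K}^\infty D.\tag{6}$$

**Proposition 5.1.** *Let $T$ be positive and $\varepsilon>0$. For all large $M$, there is a regular law on $[0,M]$ for which $|V^{SE}-v|<\varepsilon$, $V^{FB}>m_1-\varepsilon$, and $V^{PO}(N^*)>m_2-\varepsilon$ at every equilibrium.*

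*Proof.* See Appendix A.5. ∎

The loss is close to $M$ with small probability, and close to $0$ otherwise. The inverse demand for a net payment $s$ after the loss is approximately proportional to $D(s)$. As $\delta\downarrow0$, the areas under $D$ on $[0,1/K]$, $[1/K,1]$, and $[1,\infty)$ tend to $(e-1)r$, $r\ln K$, and $r$. These correspond to the three parts of $\nu$.

### 5.2. Constant Relative Risk Aversion

The preceding utility was designed to be extremal. Standard utilities attain the same leading term.

**Proposition 5.2.** *Let $u'(y)=y^{-\sigma}$ with $\sigma>1$, let $w=1$, and let $M=1-1/K$, where $\ln K>\frac1{\sigma-1}+\frac1\sigma$. Let $T$ be strictly increasing, with $T(t)\ge t$ near $0$. Then, over regular laws with $V^{FB}>0$,*

$$\ln K-\frac1{\sigma-1}-\frac1\sigma\ \le\ \sup\frac{V^{FB}}{V^{SE}}\ \le\ \ln K+e.$$

*Proof.* See Appendix A.8. ∎

This covers expected utility and strictly increasing inverse-S-shaped distortions. For $\sigma=2$ and $T(t)=t$, the loss in the proof is a rare accident of uniformly distributed size.

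**Remark 5.3.** For $\sigma=2$, the logarithm can be traced to the no-sabotage condition. Let $y>0$, $y+z>0$, and $n=\min\{z/4,y\}$. Then

$$4n\,u'(y+n)\ge u(y+z)-u(y).$$

Indeed, for $z\le4y$ this reduces to $z^2(8y-z)\ge0$, and for $z>4y$ the left side is $1/y$. So if $Z$ is first-best, the transfer $N(x)=\min\{Z(x)/4,\,w-x\}$ has $\Gamma(N)\ge0$ and $V(N)\ge V^{FB}/4$. This transfer may decrease in $x$, in which case it is not admissible. For a loss supported on $\{0,M\}$, only the two end values matter, and the value of (3) is at least $V^{FB}/4$.

## 6. Conclusion

The full extraction and efficiency found by Andraos et al. (2026) do not extend to concave utility under any positive weighting function. When the Arrow–Pratt index varies by a factor of at most $K$, the insurer's exact guaranteed share is $1/\Lambda_K$, and it is $1/(e+\ln K)$ under prudence. For exponential utility, the exact welfare guarantee is $1-1/e$.

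One constant is left undetermined. For $K>1$ and prudent utility, we have placed the worst case of $V^{PO}/V^{SE}$ only between $2+\ln K$ and $e+\ln K$.

## Appendix A. Proofs of Main Results

### A.1. Proof of Lemma 3.1

(1) Let $N=I-\Pi_g(I)$. For $t\in[0,1]$, the indemnity $tI$ is admissible and has net transfer $tN$. The left derivative of $U(tN)$ at $t=1$ is $\Gamma(N)$, so $\Gamma(N)\ge0$.

(2) Let $G$ be the law with density $\xi(x)=u'(w-x+N(x))/c$ with respect to $Q$, where $c>0$ is the normalizing constant. Then $\int N\,dG=0$. Define

$$g(t):=G\big((S^{-1}(t),M]\big)=\int_0^t\xi(S^{-1}(s))\,dT(s).$$

This is a distortion function with $P_g=G$. It is differentiable wherever $T$ is, so requiring all distortions to be differentiable would not affect the lemma.

The indemnity $I=N-N(0)$ has premium $-N(0)$ and net transfer $N$. Any other indemnity has a net transfer $\tilde N$ with $\int\tilde N\,dG=0$. Concavity of $u$ gives

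$$U(\tilde N)-U(N)\le c\int(\tilde N-N)\,dG=0.\qquad∎$$

### A.2. Proof of Lemma 3.3

Since $\lambda,L\ge2$, we have $b_0+b_1\le1/2$. Hence $\phi_k(z)$ lies between $0$ and $z/2$. The case $z=0$ is trivial.

**Case 1: $z>0$.** Put $D(s)=u'(y+s)$ on $[0,z]$, so that $-K\le(\ln D)'\le-1$. Write $\theta=\theta(z)$ and $t=\theta/K$. The left side of (5) is

$$(e-1)\,tD(t)+\int_t^\theta D+\theta D(\theta),$$

and the right side is $\int_0^zD$. The bounds on $(\ln D)'$ give

$$\int_0^tD\le D(t)\,\frac{e^\theta-1}K,\qquad \int_\theta^zD\le D(\theta)\big(1-e^{-(z-\theta)}\big).$$

The left side of (5) therefore exceeds the right side by at least

$$D(t)\,\frac{(e-1)\theta-(e^\theta-1)}K+D(\theta)\big(\theta-1+e^{-(z-\theta)}\big).\tag{7}$$

The first numerator is nonnegative for $\theta\in[0,1]$, by convexity of the exponential. If $\theta=1$, the second term is also nonnegative, and we are done.

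Otherwise $z=L\theta$. Since $D(t)\ge D(\theta)$, expression (7) is at least $\theta D(\theta)f(\theta)$, where

$$f(\theta):=\frac1K\Big(e-1-\int_0^1e^{\theta s}\,ds\Big)+1-\int_0^{L-1}e^{-\theta s}\,ds.$$

The function $f$ is concave. Also $f(0)=(e-2)/K+2-L=0$ and $f(1)=e^{-(L-1)}>0$. Hence $f\ge0$ on $[0,1]$.

**Case 2: $z<0$.** Put $\zeta=-z$, $\alpha=b_0\zeta$, and $\beta=b_1\zeta$, so that $\lambda\alpha+L\beta\le\zeta$. Put $H(s)=u'(y-s)$ on $[0,\zeta]$, so that $1\le(\ln H)'\le K$. We must show that

$$\int(\alpha+\beta k)\,H(\alpha+\beta k)\,\nu(dk)\le\int_0^\zeta H.\tag{8}$$

Suppose first that $u$ is prudent and $\lambda=C_K$. Since $\alpha+\beta k\le\zeta/2$, the left side is at most

$$(C_K\alpha+L\beta)\,H(\zeta/2)\le\zeta H(\zeta/2).$$

Convexity of $H$ now gives (8).

Suppose next that $\lambda=\Lambda_K$. Let $t_0=\alpha+\beta/K$ and $t_1=\alpha+\beta$. Since $H$ is increasing, the left side of (8) is at most

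$$(e-1)\,t_0H(t_0)+\int_{t_0}^{t_1}H+(\alpha\ln K+t_1)\,H(t_1).$$

Set $\tau:=(\Lambda_K-1)\alpha+(L-1)\beta\le\zeta-t_1$. The bounds on $(\ln H)'$ give

$$\int_0^{t_0}H\ge H(t_0)\,\frac{1-e^{-Kt_0}}K,\qquad \int_{t_1}^\zeta H\ge H(t_1)\,(e^\tau-1).$$

We have $(e-1)t_0\ge(1-e^{-Kt_0})/K$ and $H(t_0)\le H(t_1)$. So the right side of (8) exceeds the left side by at least $H(t_1)\Phi(\alpha,\beta)$, where

$$\Phi(\alpha,\beta):=e^\tau-1-C_K\alpha-\Big(1+\frac{e-1}K\Big)\beta+\frac{1-e^{-K\alpha-\beta}}K .$$

Definition (4) gives $\Phi(\alpha,0)\ge0$. Since $L-1\ge1$ and $\tau\ge\alpha+\beta$,

$$\partial_\beta\Phi=(L-1)(e^\tau-1)-\frac{1-e^{-K\alpha-\beta}}K\ \ge\ (\alpha+\beta)-\Big(\alpha+\frac\beta K\Big)\ \ge\ 0.$$

Hence $\Phi\ge0$, which proves (8). ∎

### A.3. Proof of Theorem 3.4

Changing the monetary unit, we may assume $1\le A_u\le K$. Let $\lambda$ be as in Lemma 3.3, and let $Z\in\mathcal N$ attain $V^{FB}$. Since $V^{SE}\ge0$, we may assume $V(Z)>0$. Then $\mu:=\int Z^-\,dP>0$. Set

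$$b_0:=\frac{V(Z)}{\lambda\mu},\qquad b_1:=\frac1\mu\int\theta(Z)\,dP.$$

Since $L\theta(Z)\le Z^+$,

$$\lambda b_0+Lb_1\le\frac{V(Z)+\int Z^+\,dP}\mu=1.$$

Each $\phi_k$ is non-decreasing and $1$-Lipschitz, with $\phi_k(0)=0$. Therefore $N_k:=\phi_k\circ Z$ belongs to $\mathcal N$. For every $k$,

$$V(N_k)=-kb_1\mu+(b_0+b_1k)\mu=\frac{V^{FB}}\lambda .$$

Apply (5) with $y=w-x$ and $z=Z(x)$, and integrate against $Q$. This gives

$$\int\Gamma(N_k)\,\nu(dk)\ge U(Z)-U(0)\ge0.$$

So $\Gamma(N_k)\ge0$ for some $k$, and (3) yields $V^{SE}\ge V^{FB}/\lambda$. ∎

### A.4. Approximation by Regular Laws

For an arbitrary law $P$ on $[0,M]$, keep $Q=P_T$ and the formulas for $U,V,\Gamma,V^{FB},V^{PO}$, and define $V^{SE}$ by (3). The proof in A.3 applies unchanged. Regular laws are weakly dense, and the next lemma transfers examples to them.

**Lemma A.1.** *Let $u\in\mathcal U_K$, and let $P$ satisfy $\operatorname{supp}P\subseteq\operatorname{supp}Q$ and $V^{SE}>0$. Let regular laws $P_n$ converge weakly to $P$, with equilibrium transfers $N_n$. Let $Z\in\mathcal N$.*

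1. *$V_n^{SE}\to V^{SE}$, and every cluster point of $(N_n)$ solves (3) for $P$.*
2. *If $U(Z)>U(0)$, then $\liminf V_n^{FB}\ge V(Z)$.*
3. *If $U(Z)>U(N)$ for every solution $N$ of (3), then $\liminf V_n^{PO}(N_n)\ge V(Z)$.*

*Proof.* Continuity of $T$ gives $Q_n\to Q$ weakly. As $N$ ranges over $\mathcal N$, the integrands of $U$, $V$, and $\Gamma$ are uniformly bounded and equicontinuous. Hence $U_n,V_n,\Gamma_n$ converge to $U,V,\Gamma$ uniformly on $\mathcal N$.

Let $N$ solve (3) for $P$. As $V(N)>0$, the continuous function $N$ is nonzero somewhere on $\operatorname{supp}Q$. Since $u'$ is strictly decreasing, $\Gamma(tN)>t\,\Gamma(N)\ge0$ for $t\in(0,1)$. Thus $tN$ is feasible for large $n$, and letting $t\uparrow1$ gives $\liminf V_n^{SE}\ge V^{SE}$.

Conversely, every cluster point of $(N_n)$ is feasible for $P$. Compactness of $\mathcal N$ then gives part 1. Parts 2 and 3 follow from uniform convergence and part 1. ∎

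### A.5. Proof of Proposition 5.1

The derivative of $\ln(sD(s))$ is $1/s-h(s)$, which is positive for $s<1/K$ and negative for $s>1/K$. So $sD(s)$ rises to its maximum $r$ at $s=1/K$ and then decreases to $0$. By construction,

$$u'(w-M+s)\le u'(w-M)\,D(s),\qquad u'(w-s)\ge u'(w)\,H(s),\tag{9}$$

for $s\in[0,M]$, with equality in both when $s\le M-\ell$.

Define $q\in(0,1)$ by $q\,u'(w-M)=\kappa(1-q)\,u'(w)$, and choose $p$ with $T(p)=q$. Let $P=(1-p)\delta_0+p\,\delta_M$, so that $Q=(1-q)\delta_0+q\,\delta_M$. Since $u'(w-M)/u'(w)\ge e^M$, we have $q\to0$ as $M\to\infty$. Positivity of $T$ then gives $p\to0$.

Only the pair $(m,s)=(-N(0),N(M))$ matters. It ranges over $m,s\ge0$ with $m+s\le M$, and $V=(1-p)m-ps$. By (9), the constraint $\Gamma\ge0$ implies

$$mH(m)\le\kappa\,sD(s)\le\kappa r=vH(v),\tag{10}$$

and so $m\le v$. For large $M$, the pair $(v,1/K)$ has $\Gamma=0$. Every solution $(m,s)$ of (3) therefore satisfies

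$$(1-p)v-p/K\le V^{SE}\le m\le v.$$

Hence $V^{SE}\to v$ and $m\to v$. By (10), $sD(s)\to r$, so $s\to1/K$. These limits are uniform over solutions.

For $m,s\le M-\ell$, the equalities in (9) give

$$\frac{U(N)-U(0)}{(1-q)\,u'(w)}=R(m,s):=\kappa\int_0^sD-\int_0^mH.$$

If $0<m<m_1$, then (6) provides an $s$ with $R(m,s)>0$. If $0<m<m_2$, it provides an $s$ with $R(m,s)>R(v,1/K)$, and for large $M$ the policyholder strictly prefers this pair to every solution of (3). In both cases $s$ does not depend on $M$, so the profit of the pair tends to $m$.

Take $m$ close to $m_1$ and to $m_2$ respectively, fix a large $M$, and apply Lemma A.1. ∎

### A.6. Proofs of Theorems 3.5 and 4.1

The upper bounds follow from Theorem 3.4 and (2). For the lower bounds, we use Proposition 5.1.

As $\delta\downarrow0$, the function $D$ increases to the function equal to $e^{-Ks}$ on $[0,1/K]$, to $r/s$ on $[1/K,1]$, and to $re^{1-s}$ on $[1,\infty)$. Consequently,

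$$\frac1r\int_0^\infty D\to C_K,\qquad \frac1r\int_{1/K}^\infty D\to1+\ln K.$$

First take $j\equiv1$. Then $A_u$ is non-increasing and $H(s)=e^s$. In the limit $\delta\downarrow0$, equations (6) become

$$e^{m_1}-1=C_K\,ve^v,\qquad e^{m_2}-e^v=(1+\ln K)\,ve^v.$$

As $v\downarrow0$, we obtain $m_1/v\to C_K$ and $m_2/v\to2+\ln K$. This proves Theorem 4.1 and the prudent case of Theorem 3.5.

Now fix any $v>0$. Let $j$ equal $K$ on $[0,v]$ and $1$ on $[v+\delta,\infty)$, and let it be affine in between. In the limit $\delta\downarrow0$, the first equation in (6), divided by $H(v)$, becomes

$$\frac{1-e^{-Kv}}K+e^{m_1-v}-1=C_Kv.$$

By (4), the supremum of $m_1/v$ over $v>0$ is $\Lambda_K$. ∎

### A.7. Proof of Theorem 4.2

We need an inequality for centered random variables. Let $\chi(n):=e^n-1-n$. The ratio $\chi(n)/n^2=\int_0^1(1-t)e^{tn}\,dt$ is increasing in $n$.

**Lemma A.2.** *If $Y\le1$ is bounded and $\mathbb EY=0$, then*

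$$(e-1)\,\mathbb E[(1-Y)\ln(1-Y)]\le\mathbb EY^2+\ln\mathbb Ee^Y.$$

*Proof.* Let $\varphi(n):=(1-n)\ln(1-n)+n$. We first show that

$$(e-1)\,\varphi(n)\le n^2+\chi(n^+)\qquad\text{for } n\le1.\tag{11}$$

For $n\le0$, we have $\varphi''\le1$ and hence $\varphi(n)\le n^2/2$, which suffices.

For $n\in[0,1]$, write $n^2+\chi(n)-(e-1)\varphi(n)=\sum_{i\ge2}c_in^i$. For $i\ge3$,

$$c_i=\frac1{i!}-\frac{e-1}{i(i-1)}<0.$$

Evaluating at $n=1$ gives $\sum c_i=0$. The series is therefore at least $n^2\sum c_i=0$, and (11) holds.

It remains to show that $b:=\mathbb E\chi(Y^+)$ satisfies $e^b\le\mathbb Ee^Y$. Let $s:=\mathbb EY^+=\mathbb EY^-\in[0,1]$. Then $0\le b\le(e-2)s$. Since $\chi(e-2)<0.34<1/e=\chi(-1)$,

$$\chi(b)\le s^2\chi(e-2)\le s^2\chi(-1)\le\chi(-s)\le\mathbb E\chi(-Y^-),$$

where the last step is Jensen's inequality. Hence

$$e^b=1+b+\chi(b)\le1+\mathbb E\chi(Y)=\mathbb Ee^Y.\qquad∎$$

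We now prove the theorem. Rescale so that $a=1$. For $J\in\mathcal N$, let $G_J$ be the law proportional to $e^{x-J(x)}Q(dx)$. The transfer $J-\mathbb E_{G_J}J$ lies in $\mathcal N$, has $\Gamma=0$, and earns

$$\Psi(J):=\mathbb E_{G_J}J-\mathbb E_PJ.$$

Write $N=N^*$ and $G=G_N$. Then $\mathbb E_GN=0$, and by (3), $N$ maximizes $\Psi$ on the convex set $\mathcal N$. Differentiating $\Psi(N+t(J-N))$ at $t=0$ gives

$$\mathbb E_G[(1-N)(J-N)]\le\mathbb E_P[J-N]\qquad\text{for all }J\in\mathcal N.\tag{12}$$

We apply (12) three times.

1. Take $J=\min\{N,1\}$. Then $\mathbb E_G[((N-1)^+)^2]\le0$, so $N\le1$ $G$-almost surely. Thus $1-N$ is a probability density with respect to $G$.
2. Take $J=0$. Then $\mathbb E_GN^2\le V^{SE}$.
3. Let $J$ maximize $V+B$, and put $\eta=J-N$. Then

$$\Delta=-\ln\mathbb E_Ge^{-\eta}-\mathbb E_P\eta\le-\ln\mathbb E_Ge^{-\eta}-\mathbb E_G[(1-N)\eta]\le\mathbb E_G[(1-N)\ln(1-N)].$$

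The last step is the Gibbs variational inequality: $\mathbb E[\xi f]-\ln\mathbb Ee^f\le\mathbb E[\xi\ln\xi]$ for a probability density $\xi$ and bounded $f$.

Since $B(N)=\ln\mathbb E_Ge^N$, Lemma A.2 gives

$$(e-1)\Delta\le V^{SE}+B(N)=V^{FB}-\Delta,$$

that is, $\Delta\le V^{FB}/e$. Moreover,

$$B(N)\le\mathbb E_G\chi(N)\le(e-2)\,\mathbb E_GN^2\le(e-2)\,V^{SE}.$$

The inequality $V^{FB}/e\le V^{SE}$ is Theorem 3.4 with $K=1$.

Finally, Theorem 3.5 with $K=1$ provides regular losses with $V^{FB}/V^{SE}\to e$, and a change of unit makes the coefficient of risk aversion equal to $a$. We have $V^{FB}=V^{SE}+B(N)+\Delta$, with $B(N)\le(e-2)V^{SE}$ and $\Delta\le V^{SE}$. Both of these bounds must therefore become tight, which gives the stated limit. ∎

### A.8. Proof of Proposition 5.2

The upper bound is Theorem 3.4. For the lower bound, take a small $\varepsilon>0$. Let $Q$ have density $\varepsilon(1-x)^{\sigma-2}$ on $(0,M]$, with its remaining mass $q_0=1-O(\varepsilon)$ at $0$. Define $P$ by $S(x)=T^{-1}(Q((x,M]))$, so that $P_T=Q$. Since $T(t)\ge t$ near $0$,

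$$\int x\,dP\le\int x\,dQ\le\frac{\varepsilon}{\sigma(\sigma-1)}.$$

**First-best profit.** The policyholder's indifference premium $\pi$ for full insurance satisfies

$$(1-\pi)^{1-\sigma}-1=\varepsilon\int_{1/K}^1y^{\sigma-2}(y^{1-\sigma}-1)\,dy\ge\varepsilon\Big(\ln K-\frac1{\sigma-1}\Big).$$

Full insurance at a premium slightly below $\pi$ is strictly acceptable, and it earns at least

$$\frac{\varepsilon}{\sigma-1}\Big(\ln K-\frac1{\sigma-1}-\frac1\sigma\Big)-o(\varepsilon).\tag{13}$$

This is positive for small $\varepsilon$, so $V^{SE}>0$ by A.3.

**Equilibrium profit.** Let $N\in\mathcal N$ satisfy $\Gamma(N)\ge0$, and put $m=-N(0)\ge V(N)$. Set $n(y)=N^+(1-y)$ on $[1/K,1]$, and extend $n$ to $[0,1/K]$ by the constant $n(1/K)$. Discard the negative part of $N$ on $(0,M]$ and use $u'(1-m)\ge1$. This gives

$$q_0\,m\le\varepsilon\int_0^1y^{\sigma-2}\,\frac{n(y)}{(y+n(y))^\sigma}\,dy.$$

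For fixed $y$, the map $n\mapsto n(y+n)^{-\sigma}$ increases up to $n=y/(\sigma-1)$ and decreases afterwards. The function $n(\cdot)$ is continuous and non-increasing, with $n(1)=0$. It therefore meets the increasing function $y/(\sigma-1)$ at some level $k\ge0$.

For every $y$, the level $k$ lies between $n(y)$ and $y/(\sigma-1)$. Replacing $n(y)$ by $k$ thus does not decrease the integrand. If $k=0$, the resulting integral vanishes. Otherwise, it is at most

$$\int_0^\infty\frac{k\,y^{\sigma-2}}{(y+k)^\sigma}\,dy=\frac1{\sigma-1}.$$

Hence $V^{SE}\le\varepsilon/(q_0(\sigma-1))$. Combine this with (13), pass to regular laws by Lemma A.1, and let $\varepsilon\downarrow0$. ∎
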